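# Gradual Decision Making: Optimal Frames When Outcomes Depend on Distance to a Prototype

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar and Pai (2009) explain coarse behavior by a concern for over-fitting: a decision maker commits to a statistically simple set of rules, a *frame*, before consulting the data. They leave open which frame she should choose. We solve this problem, in the large-sample limit, when outcomes depend in a known way on the $\ell_p$ distance to an unknown prototype. Actions, outcomes and distances are finite in number, payoffs are arbitrary, and the tolerance for over-fitting is generic. All frames compete, including randomly chosen ones. For $p\le2$, a random categorization with boundedly many categories is nearly first best. For $p>2$, once the number of attributes exceeds an explicit power of the sample size, categorizations, linear orders and satisficing guarantee no more than a constant action. The optimal frame then responds to distance gradually, and for $p=\infty$ it obeys a form of Weber's law. Coarsening the set of actions can destroy the entire value of the data.

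---

"*Natura non facit saltus.*"¹

## 1 Introduction

To explain a pattern of behavior as a response to a constraint, one must show two things. The pattern must satisfy the constraint, and nothing else that satisfies it may do better.

Al-Najjar and Pai (2009) take the first step for coarse behavior.² Their decision maker selects a set of rules, called a frame, and adopts the member that performs best in her sample. She requires sample performance to be a reliable guide throughout the frame. Categorization, reliance on linear orders and satisficing are presented as three ways to meet this requirement. In each case the form of the frame is assumed, and the choice among frames is left to future research.

This paper takes the second step. We ask:

- Among all frames that do not over-fit, which fits best?
- When is the best frame coarse?
- When it is not, what behavior does a concern for over-fitting predict?

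We study the setting most closely associated with categorization. A situation is a list of $n$ attributes, and its outcome depends on its distance from an unknown prototype.³ A loan performs well if the borrower resembles an ideal borrower, and a treatment works if the patient resembles the textbook case. Distance is measured by the $\ell_p$ norm. At $p=1$ discrepancies in different attributes add up, while at $p=\infty$ only the largest one matters.

Theorem 1 answers the first question as the sample size $t$ grows. It covers every finite decision problem, every finitely supported joint law of distance and outcome, and all but finitely many tolerances $\epsilon$ for over-fitting. There are three regimes.

1. *Categorization.* If $p\le2$, a randomly drawn categorization comes arbitrarily close to the first best. The number of categories does not depend on $n$.
2. *Gradualism.* If $2<p<\infty$ and $n\ge t^\kappa$ for some $\kappa>p/(p-2)$, the optimal frame changes its action with distance only through steps that alter payoffs by at most $\epsilon$. The exponent $p/(p-2)$ is sharp.
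3. *Weber's law.* If $p=\infty$ and $n$ exceeds a suitable power of $t$, the optimal frame alters payoffs by at most $\epsilon$ each time distance triples.

The answer to the second question is that coarseness is justified when $p\le2$. When $p>2$ and data are scarce in the sense just described, the three kinds of frame studied by Al-Najjar and Pai guarantee no more than ignoring the data (Proposition 3).

For the third question, Theorem 2 shows that in the last two regimes there is a prior under which *every* frame that avoids over-fitting behaves like a lottery over responses of the stated form. Two consequences follow in forecasting problems. Coarsening the action grid can lower attainable accuracy from one to one half (Proposition 4). And for $p=\infty$, under a single-crossing condition, the optimal forecast is a truncated linear function of the logarithm of distance (Proposition 5).

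The closest mathematical work concerns classifiers that may be undefined at some points. Alon, Hanneke, Holzman, and Moran (2021) show that a simple class of this kind may have no simple completion. Moran, Shlimovich, and Yan (2026) give a direct construction. Bourneuf, Kiladjian, and Thomassé (2026) prove the same for margin classifiers, using a tripling device that also appears in our argument for $p=\infty$. These results concern exact, deterministic completions with two labels. We need to bound the expected payoff of random and imperfect frames with many actions, and to do so exactly. The distinction matters, since their obstruction applies to Euclidean distance, where random frames lose nothing.

On the positive side, Ashlagi, Livni, Moran, and Waknine (2026) show that balls with a gap of ratio above three are learnable in any metric space. Ivanov, Jung, and Naszódi (2026) treat arbitrary gaps in $\ell_p$. We use both ideas.

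The threshold $p=2$ and the quantity $n^{1-2/p}$ are familiar from distance sketching (Saks and Sun (2002), Bar-Yossef, Jayram, Kumar, and Sivakumar (2004), Indyk and Woodruff (2005)), and our random frames adapt constructions from that literature. Its lower bounds limit the number of bits that describe the prototype. A frame faces no such limit, so a different argument is needed. To our knowledge, Theorem 2 and the exact values it yields are new.

¹ "Nature makes no leaps."

² A revised version was published as Al-Najjar and Pai (2014). Our references are to the 2009 text. Pęski (2011) and Mohlin (2014) give other statistical foundations for categorization.

³ See Posner and Keele (1968) on prototypes and Shepard (1987) on metric models of similarity.

## 2 The Model

The observables are $X=\mathbb R^n$. The sets of outcomes $Y$ and actions $A$ are finite, and payoffs are $u:Y\times A\to[0,1]$. An *environment* is a finitely supported distribution $P$ on $X\times Y$. A *rule* is a map $f:X\to A$, with expected payoff $E_Pf=E_P\,u(y,f(x))$. A *frame* $\mathcal F$ is a nonempty set of rules.

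Let $\nu$ be the empirical distribution of $t$ independent draws from $P$. Following Al-Najjar and Pai, we measure over-fitting by

$$\Delta_t(\mathcal F)=\sup_P\ \mathbb E\sup_{f\in\mathcal F}|E_\nu f-E_Pf|,$$

where $P$ ranges over all environments.

**Definition 1** *A frame is* admissible *at tolerance $\epsilon>0$ if $\Delta_t(\mathcal F)\le\epsilon$. Its* fit *in $P$ is $\Phi(\mathcal F,P)=\max_{f\in\mathcal F}E_Pf$.*

The empirically best rule in an admissible frame earns, in expectation, between $\Phi-\epsilon$ and $\Phi$.

Fix $p\in[1,\infty]$ and a finitely supported distribution $\pi$ on $(0,\infty)\times Y$, called the *profile*. Its distances are $r_1<\dots<r_D$, with $D\ge2$. Let $\mathcal P_n$ be the set of environments in which $(\|x-c\|_p,y)$ has law $\pi$ for some *prototype* $c\in\mathbb R^n$. The decision maker knows the profile. She knows neither the prototype nor the directions in which situations depart from it.

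**Definition 2** *The* value of the frame selection problem *is*

$$V(n,t,\epsilon)=\sup\ \inf_{P\in\mathcal P_n}\mathbb E\,\Phi(\mathcal F,P),$$

*where the supremum is over all lotteries on admissible frames.*

No structure is imposed on frames. Their rules need not refer to a prototype or to distance.

## 3 Large Distinctions, Small Steps

### 3.1 Three Kinds of Response

The stake in a choice between two actions is

$$\rho(a,a')=\max_y|u(y,a)-u(y,a')|.$$

Call $a$ and $a'$ *close* if $\rho(a,a')\le\epsilon$ and *far* otherwise. Let $\bar\epsilon$ be the largest value of $\rho$ that does not exceed $\epsilon$. The tolerance is *regular* if $\bar\epsilon<\epsilon$. All but finitely many tolerances are regular.

**Definition 3** *A* response *is a map $\psi:[0,\infty)\to A$ that is constant on each of finitely many intervals $[0,b_1],(b_1,b_2],\dots,(b_J,\infty)$, where $0<b_1<\dots<b_J$. It is*

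- gradual *if its values on adjacent intervals are close;*
- Weberian *if $\psi(r)$ and $\psi(r')$ are close whenever $r\le r'\le3r$.*

Every Weberian response is gradual. Write $U(\psi)=E_\pi u(y,\psi(r))$, and let

$$U^*\ \ge\ U^g(\epsilon)\ \ge\ U^w(\epsilon)$$

be its maxima over all responses, gradual responses and Weberian responses. We call $U^*$ the first best. It is what a decision maker who knew the prototype could guarantee.

Each response generates a *prototype frame*

$$\mathcal F_\psi=\{x\mapsto\psi(\|x-c\|_p):c\in\mathbb R^n\}.$$

### 3.2 Why a Frame Cannot Jump

The following account is informal. The proofs are in Appendix B.

Suppose a situation differs from the prototype by $\pm\beta$ in each of $k$ attributes. An admissible frame cannot make far actions track these $k$ signs, since it could then track noise as well. A change of $2\beta$ in one attribute looks like a change in one sign. So it forces a jump between far actions with probability at most about $\sqrt{t/k}$.

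The $k$ discrepancies have total length $\beta k^{1/p}$. We can therefore take $\beta$ of order $k^{-1/p}$, and about $k^{1/p}$ such changes carry a situation from near the prototype to far from it. The probability of a jump along the way is about

$$k^{1/p}\sqrt{t/k}.$$

If $p\le2$ this is never small. If $p>2$ it vanishes once $k^{1-2/p}$ is much larger than $t$. The frame must then get from its near action to its far action in small steps.

When $p=\infty$, discrepancies as large as the current distance $r$ can appear in many attributes at once. A single hidden change then takes the distance from $r$ to $3r$, so the frame can take only one small step for each tripling.

## 4 Categorization, Gradualism, and Weber's Law

We fix $Y,A,u,\pi,p$ and let $t\to\infty$, with $n$ depending on $t$. Put $L=\lceil\log_3(r_D/r_1)\rceil$.

**Definition 4** *For $p>2$, data are* scarce *if $n\ge t^\kappa$ for a fixed $\kappa$, where $\kappa>p/(p-2)$ if $p<\infty$ and $\kappa>L$ if $p=\infty$.*

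### 4.1 The Optimal Frame

**Theorem 1** *Let $\epsilon$ be regular.*

*(a) If $1\le p\le2$, then $V(n,t,\epsilon)\to U^*$ uniformly in $n$. For every $\delta>0$ there is a $K$, independent of $n$ and $t$, such that a lottery over categorizations with at most $K$ categories has expected fit at least $U^*-\delta$ throughout $\mathcal P_n$.*

*(b) If $2<p<\infty$ and data are scarce, then $V(n,t,\epsilon)\to U^g(\epsilon)$. If instead $n\le t^\kappa$ for a fixed $\kappa<p/(p-2)$, then $V(n,t,\epsilon)\to U^*$.*

*(c) If $p=\infty$ and data are scarce, then $V(n,t,\epsilon)\to U^w(\epsilon)$.*

*With scarce data, the limit is attained without randomization by the prototype frame of a best gradual response in (b), and of a best Weberian response in (c).*

Here a categorization is the frame of all rules that are constant on the cells of a given finite partition of $X$.

The theorem reduces a choice among arbitrary sets of rules on $\mathbb R^n$ to a choice of one function of one variable. To compute $U^g$, join close actions by edges, and pick the connected component of the resulting graph that offers the best menu. In $U^w$ the speed at which one moves through that graph is limited as well.

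### 4.2 The Behavior of Every Admissible Frame

The upper bounds in Theorem 1 come from a statement about behavior.

**Theorem 2** *Let $p>2$ and let data be scarce. For each large $t$ there are a finitely supported prior $\lambda$ on prototypes and environments $P_c\in\mathcal P_n$, with $P_c$ having prototype $c$, for which the following holds.*

*For every $\epsilon>0$ there is a sequence $\eta_t\to0$ such that, for every admissible frame $\mathcal F$ and every selection of rules $f_c\in\mathcal F$, the law of*

$$(\|x-c\|_p,\ y,\ f_c(x)),\qquad c\sim\lambda,\quad(x,y)\sim P_c,$$

*is within $\eta_t$ in total variation of the law of $(r,y,\Psi(r))$. Here $(r,y)\sim\pi$, and $\Psi$ is an independent random response that is gradual if $p<\infty$ and Weberian if $p=\infty$.*

The rule $f_c$ may be selected with full knowledge of the environment. A rule selected from a sample is a mixture of such selections, so the theorem also describes the decisions actually taken after learning.

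### 4.3 Discussion

*What over-fitting limits:* With scarce data and $p>2$, the constraint does not limit the number of distinctions a frame draws. A prototype frame may have any fixed number of steps, and it is admissible in large samples provided they are small enough and, for $p=\infty$, spaced widely enough. The constraint falls on abrupt changes of action.

*The source of Weber's law:* Weber's law says that discrimination depends on ratios of magnitudes. Limited discrimination is usually traced to noisy or capacity-constrained perception (Robson (2001), Netzer (2009), Sims (2018), Khaw, Li, and Woodford (2021)). Our decision maker perceives every attribute exactly. The ratio three comes from the triangle inequality.

*Other metrics:* Lemmas B.3 and B.6 show that a Weberian prototype frame is admissible in *every* metric space, for regular $\epsilon$ and large $t$. So $U^w(\epsilon)$ can be secured whatever the metric, and by part (c) nothing higher can be.

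## 5 Coarse Frames and Fine Forecasts

Besides categorizations, Al-Najjar and Pai consider two kinds of frame. A *linear attribute frame* is given by maps $v:X\to\mathbb R^q$, for some $q$, and $w:A\to\mathbb R$, which we take to be one-to-one. It consists of all rules for which $v(x')\ge v(x)$ implies $w(f(x'))\ge w(f(x))$. A *satisficing frame* has $q=1$ and restricts actions to a subset of $A$.

**Proposition 3** *Let $p>2$, let data be scarce, and let $\epsilon<\max\rho$. Under the prior of Theorem 2, every admissible categorization, linear attribute frame or satisficing frame has expected fit at most*

$$\max_{a\in A}E_\pi u(y,a)+o(1),$$

*uniformly over such frames.*

The partition and the map $v$ may be arbitrarily complicated and tailored to the prior. The frame still does no better in the limit than a constant action.

Now consider a forecasting problem, with

$$Y=\{0,1\},\qquad A=\{0,1/m,\dots,1\},\qquad u(y,a)=1-|y-a|.$$

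Take $\epsilon<1$, so that $\bar\epsilon=\lfloor m\epsilon\rfloor/m$.

**Proposition 4** *Let the profile put probability one half on each of $(r,y)=(1,1)$ and $(r,y)=(r_2,0)$. Let $\epsilon$ be regular and data scarce. If $2<p<\infty$, then*

$$V\to1\ \text{ when }m>1/\epsilon,\qquad V\to\tfrac12\ \text{ when }m<1/\epsilon.$$

*If $p=\infty$, then $V\to\frac12+\frac12\min\{1,L\bar\epsilon\}$.*

A forecaster who knew the prototype would use only the forecasts $0$ and $1$. For finite $p$, the same is true of the best-fitting rule in the optimal frame, in every situation that actually arises. Yet deleting the intermediate forecasts makes the data worthless. They are needed so that the frame can pass from one extreme to the other without a jump. The less over-fitting she tolerates, the finer her grid must be.

**Proposition 5** *In the forecasting problem, let the distances be $1,3,\dots,3^L$. Suppose that, for some $0\le j^*<L$, the probability of $y=1$ at distance $3^j$ exceeds one half for $j\le j^*$ and is below one half for $j>j^*$. Then every best Weberian response satisfies, at these distances,*

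$$\psi(r)=\min\{1,\max\{0,\ \alpha-\bar\epsilon\log_3r\}\}$$

*for some constant $\alpha$.*

This is Fechner's logarithmic scale. The profile affects its location but not its slope.

## 6 Randomization, Scarcity, and Robustness

### 6.1 Random Frames

Lotteries are used only to attain $U^*$ in Theorem 1. In those cases we make no worst-case claim for a single frame. Against any fixed prior, however, some frame in the lottery does at least as well as the lottery itself.

### 6.2 How Scarce Is Scarce?

For $2<p<\infty$, Theorem 1 identifies the critical exponent but not the value at that exponent. For $p=\infty$, the condition $\kappa>L$ is sufficient, and we do not claim it is necessary. Nor do we determine the value for smaller $\kappa$.

### 6.3 The Criterion

We have kept both features of Al-Najjar and Pai's procedure. The frame is fixed before the sample is seen, and its reliability must hold in all environments, including those outside $\mathcal P_n$. Our upper bounds do not apply to a decision maker who drops either requirement, for example by building her frame around observed cases.

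## A A Technical Primer

Write $[k]=\{1,\dots,k\}$. A *partial class* on a set $G$ is a family of maps $G\to\{0,1,*\}$. It *shatters* a subset if it realizes every $0$–$1$ pattern on that subset. Its *VC dimension* is the largest size of a shattered set. Families of sets are the case in which $*$ is not used.

We use four known results. The first two are in Shalev-Shwartz and Ben-David (2014).

**Fact A.1 (Sauer–Shelah)** *A family of subsets of an $m$-point set with VC dimension at most $d$ has at most $(m+1)^d$ members.*

**Fact A.2 (Massart)** *If $\sigma$ is uniform on $\{\pm1\}^k$ and $w$ ranges over $M$ vectors in $[-1,1]^k$, then $\mathbb E\max_w\frac1k\sum_i\sigma_iw_i\le\sqrt{2\ln M/k}$.*

**Fact A.3 (Alon, Hanneke, Holzman, and Moran (2021), Theorem 12)** *There is a universal constant $C$ with the following property. For a partial class on $N\ge2$ points with VC dimension at most $d$, where $d\ge1$, there are at most $\exp(Cd\ln^2N)$ maps into $\{0,1\}$ such that each member of the class agrees with one of them wherever it is not $*$.*

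**Fact A.4 (Ivanov, Jung, and Naszódi (2026))** *Let $2<p<\infty$ and $\delta>0$. For each $c$ with $\|c\|_p\le2$, label a point $x$ of the unit ball of $\ell_p^n$ by $1$ if $\|x-c\|_p\le1$, by $0$ if $\|x-c\|_p>1+\delta$, and by $*$ otherwise. The VC dimension of this partial class is bounded in terms of $p$ and $\delta$ alone.*

## B Proofs of Theorems in Section 4

Constants $C$ may change from line to line. They never depend on $n$, $t$ or the frame. Distances between laws are in total variation. In this appendix we also allow $\epsilon=0$ in the definitions of close and far.

A frame *shatters a set with the pair* $a\ne a'$ if it realizes every map from that set to $\{a,a'\}$. Let $\dim_\epsilon\mathcal F$ be the supremum of the sizes of finite sets shattered with a far pair, or zero if there are none.

We begin with six lemmas.

**Lemma B.1** *If $\Delta_t(\mathcal F)\le\epsilon$, then $\dim_\epsilon\mathcal F\le Ct$.*

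**Proof of Lemma B.1:** Suppose $m$ points are shattered with a far pair. Name the pair and choose $y$ so that $u(y,a)-u(y,a')=\rho(a,a')$. Let $P$ be uniform on these points, with outcome $y$. Given the sample, take a rule that plays $a$ at the sampled points and $a'$ at the others. This gives

$$\epsilon\ge\rho(a,a')(1-1/m)^t\ge\rho(a,a')(1-t/m).$$

Hence $m\le t\rho(a,a')/(\rho(a,a')-\epsilon)$. There are finitely many far pairs. ■

A *band* on a finite set $G\subset X$ assigns to each $x\in G$ a nonempty set $B(x)\subseteq A$ with no far pair. It *contains* $f$ if $f(x)\in B(x)$ for all $x\in G$.

**Lemma B.2** *Let $\dim_\epsilon\mathcal F\le d$ and $|G|\le N$, where $d\ge1$ and $N\ge2$. One can assign to each $f\in\mathcal F$ a band $B[f,G]$ on $G$ that contains it, using at most $\exp(Cd\ln^2N)$ different bands.*

**Proof of Lemma B.2:** We may enlarge $G$ to have $N$ points. For each far pair $\{a,a'\}$, replace all other actions by $*$. This turns $\mathcal F$ into a partial class of VC dimension at most $d$. Fact A.3 gives a list of maps $G\to\{a,a'\}$. Choose from it a map $g_{\{a,a'\}}$ that agrees with $f$ wherever $f$ takes one of these two values. Put

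$$B[f,G](x)=\{a:\ g_{\{a,a'\}}(x)=a\text{ for every }a'\text{ far from }a\}.$$

This set contains $f(x)$ and has no far pair. The band is determined by one choice from each of at most $|A|^2$ lists. ■

The next lemma is a finite-action form of known results on uniform convergence at an exact scale. See Aiyer, Mansour, Moran, Shao, and Waknine (2026) and Alon, Hanneke, Moran, and Waknine (2026).

**Lemma B.3** *If $\dim_\epsilon\mathcal F\le d$, where $d\ge1$, then $\Delta_t(\mathcal F)\le\bar\epsilon+C\sqrt{d/t}\,\ln(2t)$.*

**Proof of Lemma B.3:** Take two independent samples $(x_i,y_i)$ and $(x_i',y_i')$ and independent uniform signs $\sigma_i$. By symmetrization,

$$\mathbb E\sup_f|E_\nu f-E_Pf|\le\mathbb E\sup_f\Big|\frac1t\sum_i\sigma_i\big(u(y_i,f(x_i))-u(y_i',f(x_i'))\big)\Big|.$$

Condition on both samples, and let $G$ be the set of their observables. Replace each $u(y,f(x))$ by the midpoint of the largest and smallest values of $u(y,\cdot)$ on $B[f,G](x)$. Each payoff moves by at most $\bar\epsilon/2$, so the average moves by at most $\bar\epsilon$. It now depends on $f$ only through its band. Apply Lemma B.2 with $N=2t$, and apply Fact A.2 to the resulting vectors and their negatives. ■

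**Lemma B.4** *Let $\sigma$, $I$ and $\Omega$ be independent, with $\sigma$ uniform on $\{\pm1\}^k$, $I$ uniform on $[k]$, and $\Omega$ finitely valued. Let $W$ be a function of $(\Omega,\sigma)$ that takes at most $M$ values for each value of $\Omega$. Then the laws of $(\Omega,I,W)$ given $\sigma_I=1$ and given $\sigma_I=-1$ are within $\sqrt{2\ln M/k}$.*

**Proof of Lemma B.4:** Let $g$ equal $1$ on a given event and $-1$ off it. The difference between the two conditional probabilities of the event is

$$\mathbb E[\sigma_I\,g(\Omega,I,W)]\le\mathbb E\max_w\frac1k\sum_i\sigma_i\,g(\Omega,i,w),$$

where $w$ ranges over the values of $W$ that are possible given $\Omega$. Condition on $\Omega$ and use Fact A.2. ■

**Lemma B.5** *For every finite $S\subset\mathbb R^n$ and every $k$, there is a finitely supported $\lambda$ on $\mathbb R^n$ with the following property. If $z\sim\lambda$ is independent of $T$, and $v$ is a function of $T$ with values in $S\cup(-S)$, then the laws of $(z+v,T)$ and $(z,T)$ are within $1/k$.*

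**Proof of Lemma B.5:** Let $\lambda$ be the law of $\sum_{s\in S}m_ss$, with the $m_s$ independent and uniform on $[k]$. Given $T$, adding $v$ shifts one coefficient by one. ■

**Lemma B.6** *Suppose that $\psi$ is gradual and $2<p<\infty$, or that $\psi$ is Weberian and distance is measured by any metric $d$. Then $\dim_\epsilon\mathcal F_\psi$ is bounded by a constant that does not depend on $n$ or, in the second case, on the metric space.*

**Proof of Lemma B.6:** Suppose $m\ge1$ points are shattered with a far pair $a,a'$. Fix one prototype for each pattern, and call these the witnesses.

List, in increasing order, the intervals on which $\psi$ equals $a$ or $a'$. Consider two successive intervals in the list with different values. Let $b$ be the right end of the lower one and $b'$ the left end of the upper one. Every distance from a witness to one of the $m$ points is either at most $b$ or greater than $b'$. Let $\mathcal S_b$ be the family of subsets of the $m$ points cut out by closed balls of radius $b$ around witnesses. We bound its VC dimension.

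If $\psi$ is Weberian, then $b'\ge3b$. If $d(x,c)$, $d(x',c)$ and $d(x,c')$ are all at most $b$, then $d(x',c')\le3b\le b'$, and so $d(x',c')\le b$. Thus $\mathcal S_b$ shatters no two points.

If $\psi$ is gradual, the two intervals are not adjacent, so $b'>b$. Rescale so that $b=1$. Suppose $\mathcal S_b$ shatters $q+1$ points. Translate a witness whose ball contains all of them to the origin. The witnesses whose balls contain the last point have norm at most two, and they shatter the other $q$ points. Fact A.4 bounds $q$.

In both cases each $\mathcal S_b$ has VC dimension at most a constant $d_0$. There are at most $J$ such families, and a witness's pattern is determined by the sets it contributes to them. Fact A.1 gives $2^m\le(m+1)^{Jd_0}$, which bounds $m$. ■

**Proof of Theorem 2:** We prove the conclusion for every $\epsilon\ge0$ and every frame with

$$\dim_\epsilon\mathcal F\le C_0t,\tag{1}$$

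where $C_0\ge1$ is any fixed constant. By Lemma B.1 this is enough. Fix the bands $B[f,G]$ of Lemma B.2 for all finite sets $G$.

In each case we construct finitely supported laws $\mu_1,\dots,\mu_D$, with $\mu_j$ carried by vectors of norm $r_j$. The environment $P_c$ draws $(r_j,y)$ from $\pi$, draws $v$ from $\mu_j$, and sets $x=c+v$. Neither these laws nor $\lambda$ will depend on $\epsilon$ or on the frame. Unused coordinates are set to zero.

Let $q_j$ be the law of $f_c(c+v)$ for independent $c\sim\lambda$ and $v\sim\mu_j$. Given distance $r_j$, the action has law $q_j$ and is independent of $y$. It therefore suffices to find a random response $\Psi$ of the required kind such that the law of $\Psi(r_j)$ is within $o(1)$ of $q_j$ for each $j$. All error terms below are uniform over frames satisfying (1) and over selections.

***Case 1: $2<p<\infty$.***

*Construction.* Put $k=\lfloor(t^\kappa-1)/D\rfloor$. Since $\kappa>p/(p-2)$, we can choose $\theta$ with

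$$1/p<\theta<(1-1/\kappa)/2.$$

Let $H=\lceil k^\theta\rceil$. For $1\le j<D$, define $\beta_j>0$ by

$$\beta_j^p\big((2H+1)^p-1\big)=r_{j+1}^p-r_j^p.$$

Since $p\theta>1$, we have $k\beta_j^p\to0$. So for large $t$ there is a $\beta_0\ge0$ with $\beta_0^p+k\sum_{j=1}^{D-1}\beta_j^p=r_1^p$.

Use one coordinate, always equal to $\beta_0$, and $D-1$ groups of $k$ coordinates. Say that group $j$ is *in state* $i\in\{0,\dots,H\}$ if one uniformly chosen coordinate equals $(2i+1)\beta_j$ and the others are $\pm\beta_j$ with independent uniform signs.

Under the law $\mu_{j,i}$ the groups are independent. Those before $j$ are in state $H$, group $j$ is in state $i$, and those after $j$ are in state $0$. Put $\mu_j=\mu_{j,0}$ for $j<D$ and $\mu_D=\mu_{D-1,H}$. Then $\mu_{j,H}=\mu_{j+1}$, and vectors drawn from $\mu_j$ have norm exactly $r_j$.

*One step.* Fix $j$ and $i<H$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of group $j$. Let $v^\circ$ be a draw from $\mu_{j,i}$ with group $j$ set to zero. Independently draw $z\sim\lambda$, and $\sigma$ and $I$ as in Lemma B.4. Put

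$$c=z-v^\circ-\beta_j\sum_l\sigma_l\mathbf e_l,\qquad x_l=z+(2i+2)\beta_j\mathbf e_l.$$

We take $\lambda$ from Lemma B.5, with $S$ containing all possible values of $z-c$ for all $j$ and $i$.

Given $\sigma_I=-1$, the vector $x_I-c$ has law $\mu_{j,i}$. Given $\sigma_I=1$, it has law $\mu_{j,i+1}$. By Lemma B.5, the corresponding laws of $(c,x_I-c)$ are within $1/k$ of $\lambda\otimes\mu_{j,i}$ and $\lambda\otimes\mu_{j,i+1}$.

Apply Lemma B.4 with $\Omega=(z,v^\circ)$ and $W=B[f_c,\{x_1,\dots,x_k\}]$. By (1) and Lemma B.2, $\ln M\le Ct\ln^2k$.

Consider the graph that joins close actions. The set $W(x_I)$ contains $f_c(x_I)$ and lies within one component of this graph. So $(\Omega,I,W)$ determines the component of $f_c(x_I)$. Consequently the laws of the component of $f_c(c+v)$ under $\lambda\otimes\mu_{j,i}$ and under $\lambda\otimes\mu_{j,i+1}$ are within

$$C\sqrt{t/k}\,\ln k+2/k.$$

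*Conclusion.* There are fewer than $DH$ steps, and $t=O(k^{1/\kappa})$. The total error is $O(k^{\theta-(1-1/\kappa)/2}\ln k)=o(1)$.

We can therefore couple actions $a_j\sim q_j$ so that all of them lie in one component with probability $1-o(1)$. On that event, put $\Psi(r_j)=a_j$, and between $r_j$ and $r_{j+1}$ let $\Psi$ follow a path from $a_j$ to $a_{j+1}$. Off that event, let $\Psi$ be constant. The response $\Psi$ is gradual.

***Case 2: $p=\infty$.*** We must now control every pair of distances within a factor of three, and not only successive ones. To do so we carry several bands along at once.

*Distances.* Let

$$R=\{3^er_j:\ e\in\mathbb Z,\ j\le D\}\cap[r_1,r_D].$$

For $s\in R\setminus\{r_1\}$, let $s^-$ be its predecessor in $R$. Divide $R\setminus\{r_1\}$ into *chains* of numbers that differ by powers of three. There are at most $D$ chains. Each has the form $\alpha,3\alpha,9\alpha,\dots$ with $r_1<\alpha\le3r_1$, and has at most $L$ members.

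*Construction.* Choose $1<\theta<\kappa/L$ and put $k=\lceil t^\theta\rceil$. Use one special coordinate and, for each chain, a group of coordinates indexed by $[k]^L$. For large $t$ this requires at most $1+Dk^L\le n$ coordinates.

Draw the following independently and uniformly:

- a sign for each coordinate in each group, forming a vector $\xi$;
- for each $s\in R\setminus\{r_1\}$, an index $I_s\in[k]$ and signs $\tau_{s,1},\dots,\tau_{s,k}$.

Then reset $\tau_{s,I_s}=1$.

For $s=3^e\alpha$ and $l\in[k]$, let $N_{s,l}$ be the set of coordinates in the group of $\alpha$ whose index begins with $(I_\alpha,I_{3\alpha},\dots,I_{s/3},l)$. When $e=0$ this prefix is just $(l)$.

Let $v_{r_1}$ equal $r_1$ on the special coordinate and $(\alpha/3)\xi$ on the group of each $\alpha$. Obtain $v_s$ from $v_{s^-}$ by tripling the coordinates in $N_{s,I_s}$. Just before this step, the coordinates in every $N_{s,l}$ have been tripled $e$ times, so they equal $(s/3)\xi$. By induction, $\|v_s\|_\infty=s$. Let $\mu_j$ be the law of $v_{r_j}$.

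Let $h_{s,l}$ equal $(2s/3)\tau_{s,l}\,\xi$ on $N_{s,l}$ and zero elsewhere. Then $v_s=v_{s^-}+h_{s,I_s}$. Take $\lambda$ from Lemma B.5, with $S$ containing all possible values of the vectors $v_s$ and $h_{s,l}$.

Draw $x\sim\lambda$ independently, and put

$$c_s=x-v_s,\qquad a_s=f_{c_s}(x).$$

By Lemma B.5, the law of $a_{r_j}$ is within $1/k$ of $q_j$.

*Bands.* For $r\in R$ define

$$G_r=\Big\{x+\sum_{s\in R\cap(r,3r]}(h_{s,l_s}-h_{s,I_s}):\ l_s\in[k]\text{ for each }s\Big\}.$$

The interval $(r,3r]$ meets each chain at most once, so $|G_r|\le k^D$. Also $x\in G_r$. For $r,s\in R$ with $r\le s\le3r$, put

$$B_{r,s}=B[f_{c_s},G_r](x).$$

This subset of $A$ contains $a_s$ and has no far pair.

*Claim.* Let $s\in R\setminus\{r_1\}$ and $Q_s=R\cap[s/3,s)$. The laws of $(B_{r,s^-})_{r\in Q_s}$ and $(B_{r,s})_{r\in Q_s}$ are within $o(1)$.

To prove the claim, write $I=I_s$, $h_l=h_{s,l}$ and $z=x-h_I$. Let $v^\circ$ be $v_{s^-}$ with the coordinates in $\bigcup_lN_{s,l}$ set to zero. Then $v_{s^-}=v^\circ+\frac12\sum_l\tau_{s,l}h_l$. Hence both $c_{s^-}$ and $c_s$ have the form

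$$c=z-v^\circ-\tfrac12\sum_l\sigma_lh_l,\tag{2}$$

with $\sigma_l=\tau_{s,l}$ for $l\ne I$. We get $c_{s^-}$ from $\sigma_I=-1$ and $c_s$ from $\sigma_I=1$.

Let $\Omega$ consist of $z$, $v^\circ$, $h_1,\dots,h_k$, and all the signs and indices drawn for chains other than that of $s$.

The signs of $\xi$ on the sets $N_{s,l}$ do not enter $v^\circ$. Whatever the values of $I$ and $\tau_{s,\cdot}$, they make the signs of $h_1,\dots,h_k$ independent and uniform. So the entries of $\Omega$ other than $z$ are jointly independent of $(I,\tau_{s,\cdot})$. By Lemma B.5 we may replace $z$ by an independent draw from $\lambda$, at a cost of $1/k$ in each of the two laws. After this replacement, $(\Omega,I,c_{s^-})$ and $(\Omega,I,c_s)$ are distributed as $(\Omega,I,c)$ in the setting of Lemma B.4, with $c$ given by (2), conditional on $\sigma_I=-1$ and $\sigma_I=1$ respectively.

For $r\in Q_s$, the interval $(r,3r]$ contains $s$ and no other member of its chain. Thus the points of $G_r$ are the vectors $z+h_l$ plus terms from other chains, and $G_r$ is a function of $\Omega$. It follows that

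$$W=(B[f_c,G_r])_{r\in Q_s}$$

is a function of $(\Omega,\sigma)$. By (1) and Lemma B.2, $\ln M\le Ct\ln^2k$.

Since $x=z+h_I$, the values of these bands at $x$ are determined by $(\Omega,I,W)$. Lemma B.4 bounds the distance in the claim by $C\sqrt{t/k}\,\ln k+2/k$, which is $o(1)$ because $\theta>1$. This proves the claim.

*Conclusion.* For $s\in R$, let $T_s$ consist of $a_s$ and the sets $B_{r,s}$ for $r\in R\cap[s/3,s]$. We build copies of the $T_s$ on a new probability space, in increasing order of $s$, preserving the law of each. Given the copy of $T_{s^-}$, draw the entries of $T_s$ indexed by $Q_s$ from a maximal coupling with the corresponding entries of $T_{s^-}$. Then draw the rest of $T_s$ from its conditional law.

The set $R$ is fixed and finite. So by the claim, with probability $1-o(1)$, the copies satisfy $B_{r,s^-}=B_{r,s}$ for all $s$ and all $r\in Q_s$. On this event $B_{r,s}=B_{r,r}$ whenever $r\le s\le3r$. This set contains both $a_r$ and $a_s$, which are therefore close.

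For $r\ge0$, let $\hat r$ be the least element of $R$ that is at least $\min\{r,r_D\}$. If $r\le r'\le3r$, then $\hat r\le\hat{r'}\le3\hat r$, because $3\hat r$ either belongs to $R$ or exceeds $r_D$. So on the event above, $\Psi(r)=a_{\hat r}$ is a Weberian response. Off the event, let $\Psi$ be constant. ■

**Proof of Theorem 1:** *Scarce data.* Let $\psi$ be a best gradual response in (b), or a best Weberian response in (c). Lemmas B.6 and B.3 give $\Delta_t(\mathcal F_\psi)\le\bar\epsilon+o(1)$. Since $\epsilon$ is regular, $\mathcal F_\psi$ is admissible for large $t$. Its rule centered at the true prototype earns $U(\psi)$ in every $P\in\mathcal P_n$.

Conversely, take any admissible frame and let $f_c$ attain its fit in $P_c$. By Theorem 2, its expected fit under $\lambda$ is at most $U(\psi)+\eta_t$. The same then holds for every lottery over admissible frames. Hence $V\le U(\psi)+\eta_t$.

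*The remaining cases.* We always have $V\le U^*$, as shown by an environment with a single situation at each distance. For the reverse inequality, let $\psi^*$ attain $U^*$.

Suppose we have a random test $T(x,c)\in[-1,1]$ whose mean, when $\|x-c\|_p=r_j$, is $g(r_j)+o(1)$ uniformly in $x$ and $c$, where $g$ is strictly decreasing. Draw $m$ independent tests. Let $f_c(x)=\psi^*(r_j)$, where $g(r_j)$ is nearest to their average. Given $\delta>0$, Chebyshev's inequality provides an $m$, independent of $n$ and $t$, for which the distance is identified with probability at least $1-\delta$ once the $o(1)$ term is small. Any random frame that contains all the $f_c$ then has expected fit at least $U^*-\delta$. It remains to supply tests for which such a frame is admissible.

*Tests for $p\le2$.* We use stable projections, as in Indyk (2006) and Datar, Immorlica, Indyk, and Mirrokni (2004), with a periodic rounding similar to that of Raginsky and Lazebnik (2009).

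Let $Z$ have independent symmetric $p$-stable coordinates, scaled so that $\mathbb E\cos\langle Z,v\rangle=\exp(-\|v\|_p^p)$. Let $\varphi$ be an independent uniform phase. Put

$$\chi(x)=\operatorname{sign}\cos(\langle Z,x\rangle+\varphi),\qquad T(x,c)=\chi(x)\chi(c),$$

with $\operatorname{sign}0=1$. The Fourier series of the square wave shows that the mean of $T$ at distance $r$ is exactly a positive multiple of

$$\sum_{l\ \mathrm{odd}}l^{-2}e^{-(lr)^p},$$

which is strictly decreasing in $r$.

The $m$ signs $\chi(x)$ divide $X$ into at most $K=2^m$ categories, and every $f_c$ is constant on each. This categorization has $\dim_0\le K$. By Lemma B.3 it is admissible for large $t$, uniformly in $n$.

*Tests for $2<p<\infty$ and $n\le t^\kappa$.* We adapt the sketch of Andoni (2017). We may assume $\kappa>0$. Choose $\gamma$ with $\kappa(1-2/p)<\gamma<1$, and put $M=\lceil t^\gamma\rceil$.

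Define a random linear map $\Lambda:\mathbb R^n\to\mathbb R^M$ as follows. Multiply coordinate $i$ by a uniform sign and by $\zeta_i^{-1/p}$, where $\zeta_i$ is a standard exponential variable. Then add it to one of $M$ buckets, chosen uniformly. All these draws are independent. Let $T(x,c)$ be the indicator of $\|\Lambda(x-c)\|_\infty\le1$.

Fix $v$ with $\|v\|_p=r$, and put $w_i=v_i\zeta_i^{-1/p}$. For $b>0$,

$$\Pr(\|w\|_\infty\le b)=\exp(-(r/b)^p).$$

Call coordinate $i$ large if $|w_i|>t^{-\gamma/(4p)}$. The expected number of large coordinates is at most $r^pt^{\gamma/4}$. So two of them share a bucket with probability at most $r^{2p}t^{\gamma/2}/M=o(1)$.

The contributions of the other coordinates to a given bucket are independent, symmetric and bounded by $t^{-\gamma/(4p)}$. Their total variance is at most

$$\Gamma(1-2/p)\,\|v\|_2^2/M\le Cn^{1-2/p}/M\le Ct^{\kappa(1-2/p)-\gamma}.$$

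Both bounds are negative powers of $t$. By Bernstein's inequality and a union bound over buckets, the largest of these sums in absolute value tends to zero in probability. Thus $\|\Lambda v\|_\infty-\|w\|_\infty\to0$ in probability, uniformly over $v$ of norm $r$. The mean of the test therefore tends to $g(r)=e^{-r^p}$.

Take the frame $\{f_c:c\in\mathbb R^n\}$. On any $N$ points, the pattern of $f_c$ is determined by which points fall in each of $mM$ intervals, one for each bucket of each test. There are at most $(N+1)^{2mM}$ patterns, so $\dim_0=O(M\ln M)$. Since $\gamma<1$, Lemma B.3 shows that the frame is admissible for large $t$. ■

## C Proofs of Propositions in Section 5

**Proof of Proposition 3:** We first show that each such frame has $\dim_0\mathcal F\le Ct$.

If a categorization shatters a set with two distinct actions, its points lie in different categories. The frame then realizes every map from that set to $A$.

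If a linear attribute frame shatters a set with two distinct actions, the vectors $v(x)$ of its points are pairwise incomparable. Again every map from the set to $A$ extends to a member of the frame. At a point $x'$, play the $w$-highest action assigned to a point $x$ of the set with $v(x)\le v(x')$, or the $w$-lowest action in $A$ if there is no such point.

Since $\epsilon<\max\rho$, a far pair exists. So in both cases $\dim_0\mathcal F\le\dim_\epsilon\mathcal F\le Ct$, by Lemma B.1. A satisficing frame shatters no two points, because any two values of its index are comparable.

We can now use Theorem 2 in the form proved under (1), with $\epsilon=0$. At that tolerance, a gradual or Weberian response takes only payoff-equivalent values. Its payoff is that of a constant action. ■

**Proof of Proposition 4:** Here $\rho(a,a')=|a-a'|$ and

$$U(\psi)=\tfrac12+\tfrac12\big(\psi(1)-\psi(r_2)\big).$$

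If $m>1/\epsilon$, neighboring forecasts are close, and a gradual response can descend from $1$ to $0$ between the two distances. If $m<1/\epsilon$, gradual responses are constant.

A Weberian response falls by at most $\bar\epsilon$ per tripling, and $r_2\le3^L$. So $\psi(1)-\psi(r_2)\le\min\{1,L\bar\epsilon\}$. Equality holds for the response that equals $\max\{0,1-\bar\epsilon\lceil\log_3r\rceil\}$ on $[1,3^L]$ and is constant on either side. Apply Theorem 1. ■

**Proof of Proposition 5:** Let $\psi$ be a best Weberian response, and put $\alpha=\psi(3^{j^*})+\bar\epsilon j^*$. Define

$$\psi'(r)=\min\{1,\max\{0,\ \alpha-\bar\epsilon\lceil\log_3r\rceil\}\}$$

on $[1,3^L]$, and extend it to be constant on either side. It takes values in $A$ and is Weberian.

The two responses agree at $3^{j^*}$, and $\psi$ changes by at most $\bar\epsilon$ per tripling. Hence $\psi'(3^j)\ge\psi(3^j)$ for $j\le j^*$, and $\psi'(3^j)\le\psi(3^j)$ for $j>j^*$.

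The payoff $U$ is affine in the forecast at $3^j$, with a positive coefficient for $j\le j^*$ and a negative one for $j>j^*$. So $U(\psi')>U(\psi)$ unless the two responses agree at every $3^j$. ■
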